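# Order-optimality of two-sided sketching for heritability tests in Gaussian linear mixed models

Claude

*Autonomous unpublished manuscript*

Linear mixed models (LMMs) for large cohorts are often fitted to compressed data. The MaSk-LMM method of Burch et al. (2024) compresses the genotype matrix by multiplying it on both sides by sketching matrices. We ask how much nonlinear compression could improve on this design. Suppose that arbitrary maps reduce the genotypes to $a$ bits and, separately, the phenotype to $b$ bits. For independent individuals with Gaussian genotypes of known covariance, and heritability bounded away from one, we determine the smallest detectable difference in heritability up to a constant factor. The formula holds for every sample size, number of markers, covariance, and pair of budgets, and it is attained by a suitably chosen and rounded two-sided sketch. For independent markers it gives a trade-off between the two budgets with three regimes. This trade-off extends to the detection of small heritability from independent, bounded, discrete genotypes, provided that the sample size is well below the square of the number of markers.

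---

LMMs measure the heritability of a trait by comparing phenotypic similarity with a genetic relationship matrix (GRM) (Yang et al. 2011). With $n$ individuals and $m$ markers, both the genotype matrix $Z$ and the GRM are expensive to hold, so many methods use a smaller substitute. Examples include a GRM built from a subset of markers (Lippert et al. 2011) and a sparse GRM (Jiang et al. 2019). MaSk-LMM replaces $Z$ and the phenotype $y$ by $S_1ZS_2$ and $S_1y$. Burch et al. (2024) analyze the effect of the marker sketch $S_2$ on binary hypothesis tests and leave the sample sketch $S_1$ as an open problem.

The statistical cost of sketching has mostly been studied for linear maps (Raskutti and Mahoney 2016; Epperly and Webber 2026). Bounds for arbitrary summaries come from distributed inference. Hadar et al. (2019) treat a scalar correlation, Szabó et al. (2023) treat data divided by individuals, and Rahmani et al. (2025) treat estimation of an entire covariance matrix from separately compressed coordinates. The closest result is that of Sahasranand and Tyagi (2021). In our terms, they show that a one-way message of order $m/h^2$ bits about $Z$ is necessary and sufficient to detect heritability $h^2$. They assume independent markers, an unlimited sample, and an uncompressed phenotype.

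Here we remove these three assumptions and allow a nonzero heritability under the null. We find that the best possible accuracy is obtained, up to a constant, by optimizing the two dimensions of a sketch.

## Results

We consider the model

$$y=m^{-1/2}Zu+e,\qquad u\sim\mathcal N(0,\sigma_g^2I_m),\quad e\sim\mathcal N(0,\sigma_e^2I_n), \tag{1}$$

with $Z,u,e$ independent. The rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors. The linkage disequilibrium (LD) matrix $\Sigma$ is known and has trace $m$. Let $p_1\ge\dots\ge p_m$ be the eigenvalues of $\Sigma/m$. Put $\lambda=\sigma_g^2/\sigma_e^2$, so that $h^2=\lambda/(1+\lambda)$. We test $\lambda=\lambda_0$ against $\lambda=\lambda_1$, with $\sigma_e>0$ unknown.

An **$(a,b)$-scheme** consists of a summary $f(Z)$ with at most $2^a$ values, a summary $g(y)$ with at most $2^b$ values, and a rejection probability $\phi(f(Z),g(y))$. The three maps are arbitrary and may share a random seed. Each budget is a positive integer or $\infty$, which means no compression. The **error** of a scheme is the sum of its two error probabilities, each maximized over $\sigma_e$.

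### Theoretical guarantees

Write $\bar b=\min(b,n)$. Call a pair of integers $(s_1,s_2)$ **feasible** if

$$1\le s_1\le\bar b,\qquad 1\le s_2\le m,\qquad s_1\min(s_1,s_2)\le a .$$

These constraints charge one bit per stored number. The sketched phenotype has $s_1$ entries, and one keeps the smaller of the $s_1\times s_2$ sketch and its $s_1\times s_1$ GRM. With $1/0=\infty$, define

$$J^*_\lambda=\max_{(s_1,s_2)\text{ feasible}}\ \sum_{j\le s_2}\min(s_1p_j,\,1/\lambda)^2 . \tag{2}$$

**Theorem 1.** *Fix $\Lambda\ge1$. Let $0\le\lambda_0<\lambda_1\le\Lambda$ and $\kappa=(\lambda_1-\lambda_0)\sqrt{J^*_{\lambda_0}}$. The following hold for all $n,m,\Sigma,a,b$.*

*(i) Every $(a,b)$-scheme has error at least $1-C\kappa$, where $C$ depends only on $\Lambda$.*

*(ii) Let $0<\epsilon<1$. If $\kappa\ge C_\epsilon$, where $C_\epsilon$ depends only on $\Lambda$ and $\epsilon$, then the rounded two-sided sketch of Algorithm 1 is an $(a,b)$-scheme with error at most $\epsilon$.*

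In words, heritability can be resolved to order $(J^*_{\lambda_0})^{-1/2}$ and no further. Part (i) applies to sparse GRMs, principal components, selected markers, and learned encodings, as long as each summary is computed without seeing the other party's data. For $\Sigma=I$, $n\le m$, and no compression, it gives the familiar order $\sqrt m/n$ (Visscher et al. 2014).

The theorem also describes sample sketching in this model. By rotation invariance, a data-independent $S_1$ with $s_1$ orthonormal rows is equivalent to a cohort of $s_1$ individuals. Since $b$ and $n$ enter (2) only through their minimum, no $s_1$-bit encoding of the phenotype improves on such a cohort by more than a constant factor in resolution, however large the original study.

### Independent markers

**Corollary 2.** *Let $\Sigma=I$, $\lambda_0=0$, and $\lambda_1=\lambda\le1$. The conditions*

$$\bar b\ge c\,\frac{\sqrt m}{\lambda},\qquad a\ge c\,\frac m\lambda,\qquad a\max(m,\bar b)\ge c\,\frac{m^2}{\lambda^2}$$

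*are necessary for error at most $1/3$ when $c$ is a small absolute constant. They are sufficient when $c$ is a large one.*

**Table 1.** Orders of magnitude in Corollary 2, assuming $\bar b\gtrsim\sqrt m/\lambda$.

| Phenotype budget | Least genotype budget $a$ | Optimal $s_1$ | Optimal $s_2$ |
|---|---|---|---|
| $\bar b\le m$ | $m/\lambda^2$ | $\sqrt m/\lambda$ | $m$ |
| $m\le\bar b\le m/\lambda$ | $m^2/(\lambda^2\bar b)$ | $\bar b$ | $m^2/(\lambda\bar b)^2$ |
| $\bar b\ge m/\lambda$ | $m/\lambda$ | $m/\lambda$ | $1$ |

The last row recovers the order found by Sahasranand and Tyagi (2021). The first row shows that a cohort with $n\le m$ needs a factor $1/\lambda$ more genotype bits. In the middle row the two budgets can be exchanged at a fixed product.

### Discrete genotypes

The next result covers independent standardized allele counts in Hardy–Weinberg equilibrium, with minor allele frequencies bounded away from zero.

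**Theorem 3.** *In (1), let $Z$ instead have independent entries. Assume that the entries of column $j$ have a common law $\pi_j$ on $[-L,L]$ with mean zero and variance one. Take $\lambda_0=0$ and define $\kappa$ with $p_j=1/m$. There is $\lambda_L>0$, depending only on $L$, such that the following hold for $\lambda_1\le\lambda_L$.*

*(i) Every $(a,b)$-scheme has error at least $1-C_L(\kappa+\sqrt n/m)$.*

*(ii) If $\kappa\ge C_{L,\epsilon}$, then Algorithm 1, with sketches that select rows and columns, has error at most $\epsilon$.*

## Discussion

For heritability tests in model (1), the two-sided form proposed by Burch et al. (2024) cannot be improved by more than a constant factor by any separate compression. The sketch that attains the bound differs from their implementation in four respects:

- The sample sketch has orthonormal rows.
- The marker sketch follows the leading eigenvectors of the LD matrix.
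- The output is rounded.
- The test is a weighted form of Haseman and Elston (1972) regression.

When $\Sigma=I$, both sketches may be orthonormalized Gaussian matrices, up to scale.

The condition $n\gtrsim\sqrt m/\lambda$ is the classical detection boundary for dense regression (Ingster et al. 2010). The corresponding condition on $b$ parallels the one-way communication bounds of Raz (1999) and Gavinsky et al. (2007). To our knowledge, the joint dependence on $a$, $b$, and $n$ is new, as is the formula for general LD and a nonzero null.

We compare only with the one-way theorem of Sahasranand and Tyagi. Their stated extension to interactive protocols would rule out the $\sqrt m/\lambda$ phenotype budget attained here. Rahmani et al. (2025) report an error in its counterpart for estimation.

Our results have several limitations. They concern storage and do not bound running time. They treat the variance ratio and do not cover single-marker association statistics. Individuals are independent, LD is known, fixed effects are omitted, and the constants are not optimized. For discrete genotypes, we have not treated LD, rare variants, large heritability, or a nonzero null.

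## Methods

### Mixed model in principal coordinates

Write $\Sigma/m=VDV^\top$ with $V$ orthogonal and $D=\operatorname{diag}(p_j)$. Then (1) can be represented as

$$Z=\sqrt m\,GD^{1/2}V^\top,\qquad y=\sigma_e(Gw+e'),\qquad w=\sqrt\lambda\,D^{1/2}v,$$

where $G,v,e'$ are independent and have independent standard Gaussian entries. Put

$$\tau=1+\|w\|^2,\qquad\rho=w/\sqrt\tau,\qquad\bar y=\frac{y}{\sigma_e\sqrt\tau}=G\rho+\sqrt{1-\|\rho\|^2}\,e'.$$

Given $w$, the rows of $(G,\bar y)$ are independent centered Gaussian vectors with covariance

$$\Xi(\rho)=\begin{pmatrix}I_m&\rho\\ \rho^\top&1\end{pmatrix}.$$

Each moment of $\tau$ is bounded in terms of $\Lambda$, because $\sum_jp_j=1$.

### The rounded sketch

**Algorithm 1**

1. Choose a feasible $(s_1,k)$ that attains $J^*_{\lambda_0}$ and has $p_k>0$. Set $s=\lfloor\epsilon s_1/32\rfloor$.
2. For $j\le k$, set $q_j=\min(sp_j,1/\lambda_0)^2$, and let $J=\sum_{j\le k}q_j$. Let $\ell$ be the number of $j\le k$ with $\lambda_0sp_j\ge1$. Set
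$$\bar p=\sum_{j=\ell+1}^mp_j,\qquad\theta=\frac1{1+\lambda_0\bar p},\qquad U_0=\theta\lambda_0J,\qquad\omega_j=\frac{q_j}{p_j}+U_0\mathbf 1_{j\le\ell}.$$
3. Let $S_1\in\mathbb R^{s\times n}$ have orthonormal rows and be independent of the data. Let column $j$ of $S_2\in\mathbb R^{m\times k}$ be $\sqrt{\omega_j/(mp_j)}$ times column $j$ of $V$.
4. **Phenotype summary.** Store the signs $\delta_1,\dots,\delta_s$ of $S_1y$.
5. **Genotype summary.** If $k\le s$, take the entries of $S_1ZS_2$, with column $j$ divided by $\sqrt{\omega_j}$. Otherwise take the entries above the diagonal of $K=(S_1ZS_2)(S_1ZS_2)^\top$, divided by $\|\omega\|$. Round each independently and without bias to an adjacent integer. Encode each integer by a sign bit and a terminated unary string. Truncate or pad the result to $a$ bits.
6. **Test.** Undo the scaling and form the sketched GRM $\widetilde K$ from the rounded values. With $\kappa_1=(\lambda_1-\lambda_0)\sqrt J$, reject when
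$$U:=\frac\pi2\binom s2^{-1}\sum_{i<i'}\delta_i\delta_{i'}\widetilde K_{ii'}>U_0+\kappa_1^{3/4}\sqrt J .$$
If the string is incomplete, accept.

## Supplemental Material

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. Constants $C$ depend only on $\Lambda$ unless a subscript indicates otherwise. Throughout, $t=\min(a,b,n)$. Every feasible pair has $s_1\le t$, and $(t,1)$ is feasible.

### 1. Gaussian preliminaries

We use Gaussian integration by parts and two standard facts.

**(F1)** A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. Any family of at most $2^a$ such functions satisfies $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+\sigma\sqrt{2a}$ (Boucheron et al. 2013).

**(F2)** For a standard Gaussian matrix $G$ and fixed $A,B$, we have $\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$. This is the Chevet–Gordon inequality (Halko et al. 2011, Proposition 10.1).

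The following lemma is a Gaussian form of the known level-one and level-two inequalities. Gavinsky et al. (2007) use their Boolean analogues for communication bounds.

**Lemma 4.** *Let $x,x'\in\mathbb R^n$ be independent standard Gaussian vectors, and let $N$ be a random variable with at most $2^b$ values. Then $\Gamma=\operatorname{Cov}(\mathbb E[x\mid N])$ satisfies $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le2\bar b$. Moreover,*

$$\mathbb E\big\|\mathbb E[xx'^\top\mid N]\big\|_F\le4\bar b .$$

*Proof.* Jensen's inequality gives $\Gamma\preceq I$ and bounds both quantities by $n$. Now let $b<\infty$.

Let $z_\nu$ be the unit vector along $\mathbb E[x\mid N=\nu]$, and let $r_\nu$ be the length of that mean. Jensen's inequality gives $\mathbb P(N=\nu)e^{r_\nu^2}\le\mathbb Ee^{r_\nu\langle z_\nu,x\rangle}=e^{r_\nu^2/2}$. Hence $\operatorname{tr}\Gamma=\mathbb Er_N^2$ is at most twice the entropy of $N$ in nats, and so at most $2b$.

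Let $W_\nu$ be $\mathbb E[xx'^\top\mid N=\nu]$ divided by its Frobenius norm, or zero if that norm vanishes. The second quantity equals $\mathbb E\,x^\top W_Nx'$. Applying (F1) first to $x$ and then to $x'$ bounds it by

$$\mathbb E\max_\nu x^\top W_\nu x'\le\sqrt{2b}\,\mathbb E\max_\nu\|W_\nu x'\|\le\sqrt{2b}\,(1+\sqrt{2b})\le4b.\qquad\square$$

### 2. An inequality for separate summaries

For an $m\times m$ matrix $\Omega$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\|\Omega\|_{\rm sk}=\max_{(s_1,s_2)\text{ feasible}}s_1\Big(\sum_{j\le s_2}\sigma_j^2\Big)^{1/2}.$$

The next lemma is the step that compares arbitrary summaries with sketches.

**Lemma 5.** *Let $G,G'\in\mathbb R^{n\times m}$ and $x,x'\in\mathbb R^n$ be independent and standard Gaussian. Let $M$ be a function of $(G,G')$ with at most $2^a$ values, and let $N$ be a function of $(x,x')$ with at most $2^b$ values. If $|\phi|\le1$, then for every $\Omega$,*

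$$\big\|\mathbb E[\phi(M,N)\,G^\top x]\big\|\le\sqrt{2t},\qquad\big|\mathbb E[\phi(M,N)\,x^\top G\Omega G'^\top x']\big|\le13\|\Omega\|_{\rm sk}.$$

*Proof.* For a unit vector $z$, independence and Lemma 4 give

$$|\mathbb E\,\phi\,\langle Gz,x\rangle|\le\mathbb E|\langle Gz,\mathbb E[x\mid N]\rangle|\le\sqrt{2\bar b}.$$

Exchanging the roles of $Gz$ and $x$ gives the bound $\sqrt{2a}$. This proves the first claim.

Call the second expectation $B(\Omega)$. We prove two bounds on it and then combine them.

*First bound.* Condition on $(G,G',N)$. For fixed $W$ we have $\mathbb E\langle G\Omega G'^\top,W\rangle^2=\|\Omega\|_F^2\|W\|_F^2$. Lemma 4 therefore gives

$$|B(\Omega)|\le4\bar b\,\|\Omega\|_F. \tag{3}$$

*Second bound.* Suppose $a<\infty$. For each value $\mu$ of $M$, put $H_\mu=\mathbb E[\phi(\mu,N)x'x^\top]$. Bessel's inequality gives $\|H_\mu\|_F\le1$. Since $B(\Omega)=\mathbb E\langle G',H_MG\Omega\rangle$, applying (F1) to $G'$, for each sign of $\phi$, yields

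$$|B(\Omega)|\le\sqrt{2a}\;Y,\qquad Y=\mathbb E\max_\mu\|H_\mu G\Omega\|_F .$$

Each map $G\mapsto\|H_\mu G\Omega\|_F$ is $\|\Omega\|$-Lipschitz and has mean at most $\|\Omega\|_F$. Thus $Y\le\|\Omega\|_F+\sqrt{2a}\,\|\Omega\|$.

We also need to bound $Y$ in terms of $\bar b$. Fix $x'$, and let $\Gamma_{x'}$ be the matrix of Lemma 4 for the summary $x\mapsto N(x,x')$. Put $z_\mu(x')=\mathbb E_x[\phi(\mu,N)x]$. By Cauchy–Schwarz, $\langle z_\mu(x'),z\rangle^2\le z^\top\Gamma_{x'}z$ for every $z$. Bessel's inequality in $x'$ now gives

$$\|H_\mu G\Omega\|_F^2\le\mathbb E_{x'}\|\Omega^\top G^\top z_\mu(x')\|^2\le\mathbb E_{x'}\|\Gamma_{x'}^{1/2}G\Omega\|^2 .$$

The right side does not depend on $\mu$, and $\Gamma_{x'}$ does not depend on $G$. By (F1), (F2), and Lemma 4,

$$Y^2\le\big(\|\Omega\|_F+\sqrt{2\bar b}\,\|\Omega\|\big)^2+\|\Omega\|^2 .$$

Taking the better of the two estimates of $Y$, we obtain

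$$|B(\Omega)|\le\sqrt{2a}\,\big(\|\Omega\|_F+3\sqrt t\,\|\Omega\|\big). \tag{4}$$

*Combination.* If $\bar b\le\sqrt a$, then $(\bar b,m)$ is feasible and (3) suffices. Otherwise $(\lfloor\sqrt a\rfloor,m)$ is feasible, so $\sqrt{2a}\,\|\Omega\|_F\le3\|\Omega\|_{\rm sk}$. If in addition $a\le\bar b$, then $t=a$ and $a\|\Omega\|\le\|\Omega\|_{\rm sk}$, so (4) suffices.

In the remaining case $t=\bar b<a$. Put $k=\lfloor a/t\rfloor$, and let $\Omega_k$ be the singular value decomposition of $\Omega$ truncated to its $\min(k,m)$ leading terms. The pair $(t,\min(k,m))$ is feasible, so $t\|\Omega_k\|_F\le\|\Omega\|_{\rm sk}$. Also $\|\Omega-\Omega_k\|\le\|\Omega_k\|_F/\sqrt k$ and $a\le2kt$. Applying (3) to $\Omega_k$ and (4) to $\Omega-\Omega_k$ gives $|B(\Omega)|\le(4+3+6)\|\Omega\|_{\rm sk}$. $\square$

Fix a deterministic $(a,b)$-scheme acting on $(G,\bar y)$. Let $F(\rho)$ be its rejection probability when the rows have covariance $\Xi(\rho)$. This function is smooth on the open unit ball. We transfer Lemma 5 to $F$ by splitting off independent Gaussian parts, a standard device related to the identity of Price (1958).

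**Lemma 6.** *With $\tau=1/(1-\|\rho\|^2)$,*

$$\|\nabla F(\rho)\|\le4\tau\sqrt{2t},\qquad|\langle\nabla^2F(\rho),\Omega\rangle|\le208\,\tau^2\|\Omega\|_{\rm sk}.$$

*Proof.* Let $0<\eta\le1/(4\tau)$. Then $\Xi(\rho)\succeq(1-\|\rho\|)I\succeq2\eta I$. Take independent arrays $(G^0,y^0)$, $(G^1,x^1)$, and $(G^2,x^2)$ whose rows have covariances $\Xi(\rho)-2\eta I$, $\Xi(\alpha)$, and $\Xi(\beta)$. The rows of

$$(G^0,y^0)+\sqrt\eta\,(G^1,x^1)+\sqrt\eta\,(G^2,x^2)$$

have covariance $\Xi(\rho+\eta\alpha+\eta\beta)$. At $\alpha=\beta=0$, the scores for $\alpha$ and $\beta$ are $G^{1\top}x^1$ and $G^{2\top}x^2$. Differentiating there gives

$$\eta\nabla F=\mathbb E[\phi\,G^{1\top}x^1],\qquad\eta^2\nabla^2F=\mathbb E[\phi\,(G^{1\top}x^1)(G^{2\top}x^2)^\top]. \tag{5}$$

Apply Lemma 5 conditionally on $(G^0,y^0)$, with $\eta=1/(4\tau)$. $\square$

### 3. Proof of Theorem 1(i)

**Removing the scale.** We use the usual invariance argument. Draw $\log\sigma_e$ uniformly from $[-T,T]$. Given $(w,G,\bar y)$, the laws of $\sigma_e\sqrt\tau$ and $\sigma_e$ differ in total variation by at most $(\log\tau)/(4T)$. As $T\to\infty$, we may therefore replace $y$ by $\sigma_e\bar y$ at vanishing cost.

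After fixing $\sigma_e$ and the seed, we have a deterministic scheme acting on $(G,\bar y)$. Its rejection probability $P(\lambda)=\mathbb EF(\rho)$ is continuous on $[0,\Lambda]$. Since $J^*_\lambda$ is nonincreasing in $\lambda$, it suffices to prove

$$|P'(\lambda)|\le C\sqrt{J^*_\lambda}\qquad(0<\lambda\le\Lambda). \tag{6}$$

**Splitting the derivative.** Put $\Psi(w)=F(\rho(w))$. By Lemma 6, its first two derivatives grow at most polynomially, which justifies the differentiations and integrations by parts below. We have $2\lambda P'(\lambda)=\mathbb E[w\cdot\nabla\Psi]$.

The Jacobian of $\rho(w)$ is $A=\tau^{-1/2}(I-\rho\rho^\top)$, and $\|A\|\le1$. Fix $0\le\ell\le m$. The subscripts $\le\ell$ and $>\ell$ mean that the other coordinates are set to zero, and $p_j=0$ for $j>m$. Direct calculation gives

$$Aw=\rho/\tau,\qquad Aw_{\le\ell}+\rho_{>\ell}=(1+\|w_{>\ell}\|^2)\,\rho/\tau .$$

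With $\gamma=\tau^{-1/2}(1+\|w_{>\ell}\|^2)^{-1}$, it follows that

$$2\lambda P'(\lambda)=\mathbb E\,\frac{w_{\le\ell}\cdot\nabla\Psi}{1+\|w_{>\ell}\|^2}+X,\qquad X=\mathbb E[\gamma\,w_{>\ell}\cdot\nabla F(\rho)].$$

In the first term, integration by parts in $v_{\le\ell}$ replaces the numerator by $(\|v_{\le\ell}\|^2-\ell)\Psi$. That term is therefore at most $\sqrt{2\ell}$ in absolute value. We bound $X$ in two ways.

**First bound on $X$.** Integration by parts gives

$$X=\lambda\,\mathbb E\big[\nabla\gamma^\top D_{>\ell}\nabla F+\gamma\,\langle\nabla^2F,D_{>\ell}A\rangle\big].$$

Here $0\le\gamma\le1$ and $\|\nabla\gamma\|\le2$. Both $tp_{\ell+1}$ and $\|D_{>\ell}A\|_{\rm sk}$ are at most $\|D_{>\ell}\|_{\rm sk}$. Lemma 6 yields

$$|X|\le C\lambda\|D_{>\ell}\|_{\rm sk}. \tag{7}$$

**Second bound on $X$.** Suppose $a<\infty$. For $i\ge0$, let $X_i$ be the contribution to $X$ of the event $\mathcal E_i=\{2^i\le\tau<2^{i+1}\}$. On this event, use (5) with $\eta=2^{-i-3}$. The law of $G^0$ does not depend on $w$, so we may take $G^0$ independent of $w$. Set $y^0=0$ outside $\mathcal E_i$.

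Let $M$ and $N$ be the two summaries. Given $G^0$, the pair $(G^1,G^2)$ determines $M$ and is independent of $(w,x^1,N)$. Hence

$$X_i=\eta^{-1}\mathbb E\langle G^1,B_M\rangle,\qquad B_\mu=\mathbb E\big[\mathbf 1_{\mathcal E_i}\gamma\,\phi(\mu,N)\,x^1w_{>\ell}^\top\mid G^0\big].$$

The entries of $x^1v^\top$ are orthonormal given $G^0$. Bessel's inequality gives $\|B_\mu\|_F^2\le\lambda p_{\ell+1}\mathbb P(\mathcal E_i)$. Using (F1) and $\mathbb P(\mathcal E_i)\le16^{-i}\,\mathbb E\tau^4$, we find

$$|X|\le\sum_{i\ge0}2^{i+3}\sqrt{2a\lambda p_{\ell+1}\mathbb P(\mathcal E_i)}\le C\sqrt{a\lambda p_{\ell+1}}. \tag{8}$$

**Choice of $\ell$.** Let $\ell$ be the largest $s_2$ among feasible pairs with $\lambda s_1p_{s_2}\ge1$, or zero if there is no such pair. By (2), $\ell\le\lambda^2J^*_\lambda$.

Suppose first that $\lambda tp_{\ell+1}\le1$. Then every feasible pair satisfies $s_1p_{\ell+j}\le\min(s_1p_j,1/\lambda)$ for all $j\ge1$. Thus $\|D_{>\ell}\|_{\rm sk}^2\le J^*_\lambda$, and (7) proves (6).

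Otherwise $\ell<m$ and $s=\lceil1/(\lambda p_{\ell+1})\rceil\le t$. By maximality of $\ell$, the pair $(s,\ell+1)$ is infeasible, so $a<s(\ell+1)$. Since $s\le a$, this forces $\ell\ge1$. Therefore

$$a\lambda p_{\ell+1}\le(\ell+1)(1+\Lambda)\le2(1+\Lambda)\lambda^2J^*_\lambda,$$

and (8) proves (6). $\square$

### 4. Proof of Theorem 1(ii)

In this section $s,k,\ell$, and the weights are those of Algorithm 1. Since $\kappa\le\Lambda s_1$, a large $C_\epsilon$ ensures $s\ge2$ and $s\ge\epsilon s_1/64$. Hence $\kappa_1\ge\epsilon\kappa/64$.

**Storage.** The phenotype summary has $s\le b$ bits. The genotype summary encodes at most $s\min(s,k)\le\epsilon a/32$ numbers. Each has second moment one before rounding and so costs at most four bits on average. By Markov's inequality, truncation has probability at most $\epsilon/8$ under each hypothesis. It remains to show that the error without truncation tends to zero, uniformly, as $\kappa_1\to\infty$.

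**The weights.** The definitions give $q_j\le\lambda_0^{-2}$, with equality for $j\le\ell$, and $\lambda_0q_j\le sp_j$. Consequently

$$U_0\le\lambda_0J\le s,\qquad\ell\le\lambda_0^2J,\qquad U_0^2\,p_{\ell+1}\le J. \tag{9}$$

For the last inequality, use $\lambda_0sp_{\ell+1}<1$ if $\ell<k$. If $\ell=k$, use $\lambda_0^2J=k$ and $p_{k+1}\le1/k$.

**Sampling noise.** Let $\lambda\in\{\lambda_0,\lambda_1\}$ be the true value, and put $\Delta=\lambda-\lambda_0$. Let $\Omega=\operatorname{diag}(\omega)$, extended by zeros. Given $w$, the rows of $(S_1G,S_1\bar y)$ are independent with covariance $\Xi(\rho)$.

Let $\xi_i$ be $\delta_i$ times row $i$ of $S_1G$, with its first $k$ entries rounded if $k\le s$. Given $w$, these vectors are independent and identically distributed. They have mean $\sqrt{2/\pi}\,\rho$ and second moment matrix at most $2I$. The statistic $U$ is $\pi/2$ times the average of $\xi_i^\top\Omega\xi_{i'}$ over pairs. When $k>s$, each pair also carries an uncorrelated rounding error of variance at most $\|\omega\|^2/4$. The variance formula for U-statistics gives

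$$\mathbb E[U\mid w]=\rho^\top\Omega\rho,\qquad\operatorname{Var}(U\mid w)\le C\Big(\frac{\|\Omega w\|^2}s+\frac{\|\omega\|^2}{s^2}\Big). \tag{10}$$

We have $\sqrt{q_j}\le sp_j$ and $\lambda\sqrt{q_j}\le1+\Delta\sqrt J$. Together with (9), these give

$$\frac{\|\omega\|^2}{s^2}\le2J+2\ell\le CJ,\qquad\frac{\mathbb E\|\Omega w\|^2}s\le2\lambda\sum_jq_j^{3/2}+\frac{2\lambda U_0^2}s\le CJ(1+\Delta\sqrt J).$$

**Signal.** Put $Q=\sum_{j\le k}q_jv_j^2$ and $W=\sum_{j>\ell}p_jv_j^2$. The term $U_0\mathbf 1_{j\le\ell}$ in the weights cancels the contribution of the first $\ell$ coordinates to $\tau U_0$. Using $\lambda=\theta\Delta+\theta\lambda_0(1+\lambda\bar p)$, we get

$$\tau(\rho^\top\Omega\rho-U_0)=\lambda Q-U_0(1+\lambda W)=\theta\Delta Q+\theta\lambda_0(1+\lambda\bar p)(Q-J)-\lambda U_0(W-\bar p).$$

The last two terms are centered and have variance at most $CJ$. Indeed, $\lambda_0^2\operatorname{Var}Q\le2J$, and $U_0^2\operatorname{Var}W\le2U_0^2p_{\ell+1}\le2J$. Therefore

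$$\frac{U-U_0}{\sqrt J}=\Delta\sqrt J\cdot\frac{\theta Q}{\tau J}+\mathcal R,\qquad\mathbb E\mathcal R^2\le C(1+\Delta\sqrt J).$$

Under either hypothesis, $\mathbb P(|\mathcal R|\ge\kappa_1^{3/4})\le C\kappa_1^{-1/2}$ for $\kappa_1\ge1$. This controls the error under the null.

Under the alternative, it remains to exclude the event $\theta Q/(\tau J)\le2\kappa_1^{-1/4}$. We have $\theta\ge1/(1+\Lambda)$ and $\mathbb E\tau\le1+\Lambda$. For $r>0$,

$$\mathbb P(Q\le rJ)\le e\,\mathbb Ee^{-Q/(rJ)}=e\prod_j\Big(1+\frac{2q_j}{rJ}\Big)^{-1/2}\le2\sqrt r. \tag{11}$$

Splitting according to whether $\tau\le\kappa_1^{1/8}$ bounds the probability of the event by $C\kappa_1^{-1/16}$. $\square$

### 5. Proof of Corollary 2

Here $m^2J_0^*$ is the maximum of $s_1^2s_2$ over feasible pairs. We claim that

$$\tfrac14\min\{m\bar b^2,\ a\max(m,t)\}\le m^2J_0^*\le\min\{m\bar b^2,\ a\max(m,t)\}.$$

The upper bound follows from feasibility and the identity $s_1^2s_2=s_1\min(s_1,s_2)\max(s_1,s_2)$. For the lower bound, the pair $(\min(\bar b,\lfloor\sqrt a\rfloor),m)$ gives at least $\frac14\min(m\bar b^2,am)$. The pair $(t,\min(\lfloor a/t\rfloor,m))$ gives at least $\frac12\min(m\bar b^2,at)$.

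Now $a\max(m,t)$ is the smaller of $a\max(m,\bar b)$ and $a\max(m,a)$. For $\lambda\le1$, the condition $a\max(m,a)\gtrsim m^2/\lambda^2$ is equivalent to $a\gtrsim m/\lambda$. Theorem 1 completes the proof. $\square$

### 6. Proof of Theorem 3

Write $\lambda=\lambda_1$, and take $\lambda_L\le1$.

**(i)** The removal of the scale in Section 3 does not use the law of $Z$. Fix a deterministic scheme, and let $F_{\rm d}(\rho)$ be its rejection probability on $(Z,\ Z\rho+\sqrt{1-\|\rho\|^2}\,e')$. We must bound $\mathbb EF_{\rm d}(\rho)-F_{\rm d}(0)$. We do so by simulating discrete genotypes from Gaussian ones.

*Simulation.* Let $X$ be standard Gaussian. Fix a bounded odd function $h_1$ with $\mathbb EXh_1(X)=1$. Fix a bounded even function $h_2$ with $\mathbb Eh_2(X)=0$ and $\mathbb EX^2h_2(X)=1$. Choose $c=c(L)\in(0,1)$ so small that

$$1+cz\,h_1(x)+c^2(z^2-1)h_2(x)\in[0,2]\qquad(x\in\mathbb R,\ |z|\le L).$$

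Taken as a density with respect to $\mathcal N(0,1)\otimes\pi_j$, this expression defines a coupling of the two laws. Under it,

$$\mathbb E[X\mid z]=cz,\qquad\operatorname{Var}(X\mid z)=1-c^2 .$$

Generate $Z$ from $G$ entry by entry with these couplings, and apply the given scheme. The result is a randomized $(a,b)$-scheme for Gaussian data. Its rejection probability $F$ satisfies Lemma 6 by averaging, and $F(0)=F_{\rm d}(0)$.

*The Gaussian bound.* The event $\mathcal A=\{\|w\|^2\le2\lambda\}$ has probability at least $1-2/m$. If $\lambda_L$ is small, then $\|\rho/c\|^2\le2\lambda/c^2\le1/2$ on $\mathcal A$. On the ball of squared radius $1/2$, Lemma 6 gives

$$|\operatorname{tr}\nabla^2F|/m\le C\|I/m\|_{\rm sk}=C\sqrt{J_0^*}.$$

By the divergence theorem, the mean of $F$ over the sphere of radius $r$ has derivative equal to $r/m$ times the mean of $\operatorname{tr}\nabla^2F$ over the enclosed ball. Since $\rho$ is spherically symmetric,

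$$\big|\mathbb E\,\mathbf 1_{\mathcal A}\,(F(\rho/c)-F(0))\big|\le C_L\lambda\sqrt{J_0^*}=C_L\kappa. \tag{12}$$

*Accuracy of the simulation.* We compare $F(\rho/c)$ with $F_{\rm d}(\rho)$. In both experiments, the genotype vector $z$ of one individual has law $\bigotimes_j\pi_j$. Consider that individual's residual $R=(\bar y_i-\rho\cdot z)/\sqrt{1-\|\rho\|^2}$. In the discrete experiment, $R$ is standard Gaussian given $z$. In the simulated one, it is $\sum_j(w_j/c)(G_{ij}-cz_j)$ plus independent Gaussian noise, and its conditional variance is one. Thus, for complex $\zeta$,

$$\mathbb E[e^{\zeta R-\zeta^2/2}\mid z,w]=\prod_jY_j,\qquad Y_j=\psi_{z_j}(\zeta w_j/c),$$

where $\psi_z(\zeta)=\mathbb E[e^{\zeta(X-cz)-(1-c^2)\zeta^2/2}\mid z]$.

The conditional density of $X$ is at most twice the Gaussian density. Hence $\psi_z$ is entire and bounded by $C_Le^{C_L|\zeta|^2}$. The two matched moments give $\psi_z(\zeta)=1+O(\zeta^3)$. Cauchy's estimates then imply $|\psi_z(\zeta)|\le e^{C_L|\zeta|^2}$ and

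$$|\psi_z(\zeta)-1|\le C_L|\zeta|^3e^{C_L|\zeta|^2},\qquad|\psi_z(\zeta)+\psi_z(-\zeta)-2|\le C_L|\zeta|^4e^{C_L|\zeta|^2}.$$

Condition on the values $|w_j|$, and average over $z$ and the signs of the $w_j$. The $Y_j$ are independent. We telescope the two differences $\prod\mathbb E|Y_j|^2-\prod|\mathbb EY_j|^2$ and $\prod\mathbb EY_j-1$ to obtain

$$\mathbb E\Big|\prod_jY_j-1\Big|^2\le C_L\Big(|\zeta|^6\sum_jw_j^6+|\zeta|^8\big(\sum_jw_j^4\big)^2\Big)e^{C_L|\zeta|^2\|w\|^2}.$$

By Parseval's identity for Hermite polynomials, the $\chi^2$ divergence of the conditional law of $R$ from $\mathcal N(0,1)$ is

$$\sum_{d\ge1}\frac{\mathbb E[\mathrm{He}_d(R)\mid z,w]^2}{d!}=\frac1\pi\int_{\mathbb C}\Big|\prod_jY_j-1\Big|^2e^{-|\zeta|^2}\,d^2\zeta .$$

Take $\lambda_L$ so small that $C_L\|w\|^2\le1/2$ on $\mathcal A$, and note that $(\sum w_j^4)^2\le\|w\|^2\sum w_j^6$. The expected divergence, restricted to $\mathcal A$, is then at most $C_L\mathbb E\sum_jw_j^6\le C_L/m^2$.

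Given $w$, the individuals are independent. Relative entropy is additive and is bounded by the $\chi^2$ divergence. The inequalities of Pinsker and Jensen give

$$\mathbb E\,\mathbf 1_{\mathcal A}\,|F(\rho/c)-F_{\rm d}(\rho)|\le C_L\sqrt n/m .$$

Together with (12) and $\mathbb P(\mathcal A^c)\le2/m$, this proves (i).

**(ii)** Take $V=I$, and let $S_1$ select the first $s$ rows. Now $U_0=0$ and all the $\omega_j$ are equal. The storage bound in Section 4 is unchanged.

Let $z$ and $w'$ be the first $k$ coordinates of a genotype row and of $w$, and put $X=z\cdot w'$. Given $w$, the first $k$ coordinates of $\xi_i$ have mean $\mu=\mathbb E[z\,h(X)]$. Here $h(x)$ is the expected sign of the sum of $x$, the remaining genetic contribution, and the standard Gaussian noise. Since $0\le h'\le1$, Bessel's inequality gives $\|\mu\|^2\le\operatorname{Var}h(X)\le\|w'\|^2$. Thus the variance bound in (10) still holds, and $\mu=0$ under the null.

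Under the alternative, $\|w\|^2\le4/\epsilon$ with probability at least $1-\epsilon/4$. Work on this event. Since $\mathbb EX^4\le(3+L^2)\|w'\|^4$, there is $T=T(L,\epsilon)$ with $\mathbb E[X^2\mathbf 1_{|X|\le T}]\ge\|w'\|^2/2$. The remaining genetic contribution has variance at most $4/\epsilon$, so $h'\ge c_{L,\epsilon}>0$ on $[-T,T]$. Therefore

$$\langle\mu,w'\rangle=\mathbb E[X(h(X)-h(0))]\ge\tfrac12c_{L,\epsilon}\|w'\|^2 .$$

It follows that $\mathbb E[U\mid w]=\frac\pi2\omega_1\|\mu\|^2\ge c'_{L,\epsilon}\lambda Q$. Chebyshev's inequality and (11) finish the proof as in Section 4. $\square$
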